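# A Short Proof of the Entangled Bisimulation Theorem via Shared-Noise Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics measure behavioural similarity between states, but they are defined through an optimal transport problem that is hard to estimate from samples. Bertran et al. (2022) replace the optimal coupling by one that reuses the same noise in both states. Their main theorem says that the resulting distance bounds the bisimulation metric from above, vanishes on bisimilar states, and is exact for coordinate-independent dynamics and separable polynomial distances. We give a short, self-contained proof by writing the distance as a series of pseudometrics. The first two claims can be read off the series. Exactness follows from the triangle inequality and a comparison of two events, and on $\mathbb R^n$ it needs no boundedness or moment assumption.

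## 1 Introduction

A control policy trained from images should ignore visual details that do not affect behaviour. Bisimulation metrics (Ferns et al., 2004; Castro, 2020) make this precise by comparing states through their immediate outcomes and the Wasserstein distance between their successors. In continuous spaces the Wasserstein term is the main obstacle to estimation.

Entangled bisimulation (Bertran et al., 2022) avoids this term by sampling both successors from one noise vector. The method is justified by Theorem 4.8 of that paper. Its proof checks continuity along chains in a complete partial order, adapts the fixed point argument of Ferns et al. (2004), and runs a separate induction for bisimilar states. For exactness, it disintegrates an arbitrary coupling into coordinates and quotes the solution of the one-dimensional transport problem.

In this work, we run the policy from every initial state on a single noise sequence. The expected discounted discrepancy between two such rollouts is the required fixed point. It vanishes on bisimilar states because their rollouts merge after one step. For exactness, we observe that its partial sums and their remainders are all pseudometrics. On $\mathbb R^n$ this forces each partial sum to be separable whenever the full sum has the prescribed form, so shared noise is optimal at every step of value iteration.

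## 2 Related Work

The work in Ferns and Precup (2014) identifies bisimulation metrics with value functions of a coupled process. Related descriptions through couplings appear in Chen et al. (2012), Moulos (2020) and Calo et al. (2024), and Castro et al. (2021) treat the independent coupling in this way. Our series is this standard representation, applied to the entangled coupling. For bounded distances we also use the usual contraction estimate (Ferns et al., 2005).

The optimality of the quantile coupling on the line is classical (Dall'Aglio, 1956; Cambanis et al., 1976). Our proof of Lemma 4.3 is a compact form of the distribution-function argument in those works, applied term by term as in Alfonsi and Jourdain (2013, Lemma 2.1). For scalar processes, optimality of shared noise over many steps is known under stochastic monotonicity (Backhoff et al., 2017; Backhoff-Veraguas et al., 2022).

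Two further observations come from the study of the metric cone (Avis, 1980). An equality in the triangle inequality passes from a metric to its summands, and such equalities force opposite sides of a rectangle to have the same length. We are not aware of an earlier use of these observations for bisimulation, or of another proof of the theorem of Bertran et al.

## 3 Contributions

- We prove the entangled bisimulation theorem without a fixed point theorem, continuity of the Wasserstein distance, disintegration of couplings, or any quoted transport result.
- We show that the two *least* fixed points agree on $\mathbb R^n$. The original argument ends at optimality of the coupling for one step, and the contraction estimate does not complete it there because the distances are unbounded.
- Separately from the proof, we examine unbounded distances on proper subsets of $\mathbb R^n$. The least fixed points agree under a first moment condition and can differ without it.

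## 4 Preliminaries

### 4.1 Bisimulation Metrics

Consider a Markov decision process (MDP) with Borel state and action spaces $\mathcal Z\subseteq\mathbb R^n$ and $\mathcal A\subseteq\mathbb R^m$ and transition kernel $P(\cdot\mid z,a)$. Fix a policy $\pi(\cdot\mid z)$, a discount $c\in[0,1)$, and a Borel pseudometric $G(z,a,z',a')$ on $\mathcal Z\times\mathcal A$.

Let $\mathbb M$ be the set of Borel pseudometrics on $\mathcal Z$ with values in $[0,\infty]$. For a nonnegative cost $d$, write

$$\mathcal W_1(P,Q;d)=\inf_{\gamma}\ \mathbb E_{x,y\sim\gamma}\,d(x,y),$$

where $\gamma$ ranges over the couplings of $P$ and $Q$. Should an integrand fail to be measurable, its expectation is read as an upper integral. We use only that upper integrals are monotone and sublinear.

### 4.2 Entangled Bisimulation

The definitions in this section are those of Bertran et al. (2022). The inverse sampling function $F_P^{-1}$ turns a uniform vector $\epsilon\in(0,1)^n$ into a sample of $P$. Its $i$-th coordinate is the $\epsilon_i$-quantile of the conditional law of that coordinate given the earlier ones. As usual, we fix a version that is jointly measurable in $P$ and $\epsilon$.

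**Definition 4.1.** The **entangled coupling** $\gamma^\epsilon(P,Q)$ is the law of $(F_P^{-1}(\epsilon),F_Q^{-1}(\epsilon))$ for a single uniform vector $\epsilon$. We abbreviate

$$\gamma^\epsilon_\pi=\gamma^\epsilon\big(\pi(\cdot\mid z),\pi(\cdot\mid z')\big),\qquad \gamma^\epsilon_P=\gamma^\epsilon\big(P(\cdot\mid z,a),P(\cdot\mid z',a')\big).$$

**Definition 4.2.** An equivalence relation $E^\epsilon$ on $\mathcal Z$ is an **$\epsilon$-bisimulation relation** if, for all $(z,z')\in E^\epsilon$ and all $(a,a')$ in the support of $\gamma^\epsilon_\pi$,

$$G(z,a,z',a')=0\qquad\text{and}\qquad P(\cdot\mid z,a)=P(\cdot\mid z',a').$$

The theorem compares two operators, given in Theorems 4.6 and 4.8 of their main text:

$$\mathcal F_\epsilon(d)(z,z')=\mathbb E_{a,a'\sim\gamma^\epsilon_\pi}\Big[G(z,a,z',a')+c\,\mathcal W_1\big(P(\cdot\mid z,a),P(\cdot\mid z',a');d\big)\Big],$$

$$\mathcal F_{\bar\epsilon}(d)(z,z')=\mathbb E_{a,a'\sim\gamma^\epsilon_\pi}\Big[G(z,a,z',a')+c\,\mathbb E_{z_+,z'_+\sim\gamma^\epsilon_P}\,d(z_+,z'_+)\Big].$$

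Both are monotone, and $\mathcal F_\epsilon\le\mathcal F_{\bar\epsilon}$ because $\gamma^\epsilon_P$ is a coupling. As in their appendix, the **$\epsilon$-bisimulation metric** is

$$d_\epsilon=\sup_N\mathcal F_\epsilon^N(0).$$

By monotonicity it lies below every fixed point of $\mathcal F_\epsilon$. The next lemma gives costs on which the two operators agree when the transitions are product distributions.

**Lemma 4.3.** *Let $P,Q$ be product distributions on $\mathbb R^n$, and let*

$$d(x,y)=\sum_{i=1}^n\sum_{j=1}^p w_{i,j}\,|r_i(x_i)-r_i(y_i)|^j \tag{1}$$

*with $w_{i,j}\ge0$ and each $r_i:\mathbb R\to\mathbb R$ nondecreasing. Then $\gamma^\epsilon(P,Q)$ attains $\mathcal W_1(P,Q;d)$.*

Bertran et al. leave the state space and the class of distances implicit. Their couplings and Gaussian latent models live on $\mathbb R^n$, while the partial order they take from Ferns et al. (2004) consists of bounded pseudometrics. We cover both readings:

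- **Euclidean setting:** $\mathcal Z=\mathbb R^n$, with no further assumption.
- **Bounded setting:** $\mathcal Z$ is arbitrary and the distance $d_{\bar\epsilon}$ below is bounded, as it is whenever $G$ is bounded.

The setting matters only for the last sentence of the theorem. Section 5 shows that this sentence can be false outside the two settings.

**Theorem 4.4** (Bertran et al., 2022, Theorem 4.8). *The operator $\mathcal F_{\bar\epsilon}$ has a least fixed point $d_{\bar\epsilon}\in\mathbb M$. It satisfies $d_{\bar\epsilon}\ge d_\epsilon$ and vanishes on every $\epsilon$-bisimulation relation, in particular on the diagonal.*

*Suppose further that every $P(\cdot\mid z,a)$ is a product distribution and that*

$$d_{\bar\epsilon}(z,z')=\sum_{i=1}^n\sum_{j=1}^p w_{i,j}\,|z_i-z'_i|^j,\qquad w_{i,j}\ge0. \tag{2}$$

*Then $d_{\bar\epsilon}$ is also a fixed point of $\mathcal F_\epsilon$. In either setting it is the least one, so the bound is tight:*

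$$d_\epsilon=d_{\bar\epsilon}=\mathcal F_{\bar\epsilon}(d_\epsilon).$$

Both statements are proved in Appendix A.

## 5 Examples and Further Results

Nothing in this section is needed for the proof of Theorem 4.4.

Let $\mathcal Z=\mathbb R^n$, $G=\|z-z'\|_1$ and $z_+=\lambda z+\xi$, where the noise $\xi$ has independent coordinates. Under shared noise the difference of two states is multiplied by $\lambda$ at each step, so

$$d_{\bar\epsilon}(z,z')=\sum_{t\ge0}(c|\lambda|)^t\,\|z-z'\|_1 .$$

If $c|\lambda|<1$, this distance is unbounded and has the form (2). The theorem gives tightness even for Cauchy noise. If $c|\lambda|\ge1$, no finite fixed point exists, which is why $\mathbb M$ must allow the value $\infty$.

The two settings leave out only unbounded distances on proper subsets of $\mathbb R^n$. There the tails of the transitions matter.

**Proposition 5.1.** *Consider MDPs with product transitions for which $d_{\bar\epsilon}$ has the form (2).*

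*(a) If some state $o$ has $\mathbb E\,d_{\bar\epsilon}(o,o_+)<\infty$, where $o_+$ is its successor under $\pi$, then $d_\epsilon=d_{\bar\epsilon}$.*

*(b) For every $c\in(0,1)$ there is such an MDP on a union of four rays in $\mathbb R^3$ with $d_\epsilon\ne d_{\bar\epsilon}$.*

The proof is in Appendix B.

## 6 Discussion

One series replaces the order-theoretic part of the original proof, and one inequality between events replaces its transport part. The argument also shows how restrictive the tightness hypothesis is. On $\mathbb R^n$, a pseudometric of the form (2) is a weighted $\ell_1$ distance, and the expected one-step discrepancy $\mathbb E_{\gamma^\epsilon_\pi}G$ must itself be separable. A natural next question is how large $d_{\bar\epsilon}-d_\epsilon$ can be when an unbounded distance satisfies (2) only approximately.

## References

Alfonsi, A. and Jourdain, B. A remark on the optimal transport between two probability measures sharing the same copula. arXiv:1307.4249, 2013.

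Avis, D. On the extreme rays of the metric cone. *Canadian Journal of Mathematics*, 32, 1980.

Backhoff, J., Beiglböck, M., Lin, Y., and Zalashko, A. Causal transport in discrete time and applications. *SIAM Journal on Optimization*, 27(4), 2017.

Backhoff-Veraguas, J., Källblad, S., and Robinson, B. A. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243, 2022.

Bertran, M., Talbott, W., Srivastava, N., and Susskind, J. Efficient embedding of semantic similarity in control policies via entangled bisimulation. arXiv:2201.12300, 2022.

Calo, S., Jonsson, A., Neu, G., Schwartz, L., and Segovia-Aguas, J. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056, 2024.

Cambanis, S., Simons, G., and Stout, W. Inequalities for $E\,k(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.

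Castro, P. S. Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*, 2020.

Castro, P. S., Kastner, T., Panangaden, P., and Rowland, M. MICo: Improved representations via sampling-based state similarity for Markov decision processes. arXiv:2106.08229, 2021.

Chen, D., van Breugel, F., and Worrell, J. On the complexity of computing probabilistic bisimilarity. *FoSSaCS*, 2012.

Dall'Aglio, G. Sugli estremi dei momenti delle funzioni di ripartizione doppia. *Annali della Scuola Normale Superiore di Pisa*, 10, 1956.

Ferns, N., Panangaden, P., and Precup, D. Metrics for finite Markov decision processes. *UAI*, 2004.

Ferns, N., Panangaden, P., and Precup, D. Metrics for Markov decision processes with infinite state spaces. *UAI*, 2005.

Ferns, N. and Precup, D. Bisimulation metrics are optimal value functions. *UAI*, 2014.

Moulos, V. Bicausal optimal transport for Markov chains via dynamic programming. arXiv:2010.06831, 2020.

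## A Theorem Proofs

**Lemma 4.3.** *The entangled coupling of two product distributions is optimal for every cost of the form (1).*

**Proof.** We show that it minimizes each term. Fix $i,j$ and put $X=r_i(x_i)$, $Y=r_i(y_i)$. Since $(Y-X)_+^j$ is the volume of the cube $[X,Y)^j$, Tonelli's theorem gives, under any coupling,

$$\mathbb E\,(Y-X)_+^j=\int_{\mathbb R^j}\Pr(A_s\setminus B_s)\,ds\ \ge\ \int_{\mathbb R^j}\big(\Pr A_s-\Pr B_s\big)_+\,ds,$$

where $A_s=\{X\le\min_k s_k\}$ and $B_s=\{Y\le\max_k s_k\}$. The right side depends only on $P$ and $Q$. Under the entangled coupling, $X$ and $Y$ are nondecreasing functions of the same variable $\epsilon_i$. One of $A_s,B_s$ then contains the other, and equality holds. The same argument applies to $(X-Y)_+^j$, and the two parts add up to $|X-Y|^j$. ∎

**Theorem 4.4.** *The least fixed point $d_{\bar\epsilon}$ exists, dominates $d_\epsilon$, and vanishes on $E^\epsilon$. Under product transitions and (2), it is a fixed point of $\mathcal F_\epsilon$, and it equals $d_\epsilon$ in either setting.*

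**Proof.** Draw independent uniform vectors $\epsilon^A_t,\epsilon^Z_t$ for $t\ge0$. Use this one sequence to define a rollout from every state $z$:

$$z^{0}=z,\qquad a^{t}=F^{-1}_{\pi(\cdot\mid z^{t})}(\epsilon^A_t),\qquad z^{t+1}=F^{-1}_{P(\cdot\mid z^{t},a^{t})}(\epsilon^Z_t).$$

With primes marking the rollout from $z'$, set

$$g_t(z,z')=c^t\,\mathbb E\,G(z^t,a^t,z'^{\,t},a'^{\,t}),\qquad D_N=\sum_{t<N}g_t\quad(0\le N\le\infty),\qquad D=D_\infty .$$

For fixed noise, $(z^t,a^t)$ is a function of $z$. Hence each $g_t$ inherits the pseudometric axioms from $G$, and so does every sum of these terms.

**Upper bound.** Conditioning on the noise at time $0$ gives

$$\mathcal F_{\bar\epsilon}(D_N)=D_{N+1}\qquad(0\le N\le\infty). \tag{3}$$

Thus $D$ is a fixed point. Every fixed point dominates each $\mathcal F_{\bar\epsilon}^N(0)=D_N$, so $d_{\bar\epsilon}=D$ is the least. Also $\mathcal F_\epsilon^N(0)\le\mathcal F_{\bar\epsilon}^N(0)\le D$, so $d_\epsilon\le D$.

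**$\epsilon$-similar states.** Let $(z,z')\in E^\epsilon$. Almost surely, the discrepancy at time $0$ is zero and the two transition distributions are equal. Then $z^1=z'^{\,1}$ and the rollouts coincide from that time on. Hence $D(z,z')=0$.

**Tightness.** Assume product transitions and (2). Lemma 4.3 gives $\mathcal F_\epsilon(D)=\mathcal F_{\bar\epsilon}(D)=D$. If $D$ is bounded by a constant $K$, then

$$D=\mathcal F_\epsilon^N(D)\le\mathcal F_\epsilon^N(K)\le\mathcal F_\epsilon^N(0)+c^NK\ \longrightarrow\ d_\epsilon ,$$

which settles the bounded setting.

Now let $\mathcal Z=\mathbb R^n$, with standard basis $e_i$. The triangle inequality at $0,e_i,2e_i$ reads $\sum_j2^jw_{i,j}\le2\sum_jw_{i,j}$. So $w_{i,j}=0$ for $j\ge2$, and $D$ is a weighted $\ell_1$ distance. Its triangle inequality is an equality whenever the middle point lies coordinatewise between the other two. Since $D$ is the sum of the finite pseudometrics $D_N$ and $\sum_{t\ge N}g_t$, equality must hold for both. Therefore

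$$D_N(x,z)=D_N(x,y)+D_N(y,z)\quad\text{if $y$ is coordinatewise between $x$ and $z$.} \tag{4}$$

Fix $i$, and write $(s,u)$ for the point with $i$-th coordinate $s$ and remaining coordinates $u$. Let $\alpha,\beta,\alpha',\beta'$ be the $D_N$-lengths of the successive sides of the rectangle $(s,u),(s',u),(s',0),(s,0)$. Applying (4) to its two diagonals gives

$$\alpha+\beta=\alpha'+\beta',\qquad \alpha+\beta'=\alpha'+\beta ,$$

so $\alpha=\alpha'$. A step in coordinate $i$ thus has the same length as its projection on the $i$-th axis.

Put $r_i(s)=\operatorname{sign}(s)\,D_N(0,se_i)$. By (4), a step along that axis from $s$ to $s'\ge s$ has length $r_i(s')-r_i(s)$, so $r_i$ is nondecreasing. Moving from $x$ to $y$ one coordinate at a time and using (4) again,

$$D_N(x,y)=\sum_i|r_i(x_i)-r_i(y_i)| .$$

Lemma 4.3 and (3) now give $\mathcal F_\epsilon(D_N)=D_{N+1}$ for every $N$. Hence $\mathcal F_\epsilon^N(0)=D_N$ and $d_\epsilon=D$. ∎

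## B Unbounded Distances on Other State Spaces

**Proposition 5.1(a).** *A finite first moment at one state $o$ implies $d_\epsilon=d_{\bar\epsilon}$.*

**Proof.** Keep the notation of Appendix A, where we showed $\mathcal F_\epsilon(D)=D$. Put $v_N(z)=c^N\,\mathbb E\,D(o,z^N)$, so that $v_{N+1}(z)=c\,\mathbb E\,v_N(z^1)$. We claim that

$$D(z,z')\le\mathcal F_\epsilon^N(0)(z,z')+v_N(z)+v_N(z').$$

For $N=0$ this is the triangle inequality. Applying $\mathcal F_\epsilon$ gives the next case, because $v_N(z_+)+v_N(z'_+)$ has the same mean under every coupling. It remains to show that $v_N\to0$ pointwise.

The tail $R_N(z,z')=c^N\,\mathbb E\,D(z^N,z'^{\,N})$ equals $D-D_N$, so it decreases to $0$. The triangle inequality gives $v_N(z)\le v_N(o)+R_N(o,z)$, and therefore

$$v_{N+1}(o)\le c\,v_N(o)+c\,\mathbb E\,R_N(o,o_+).$$

The last term is finite and tends to $0$ by dominated convergence. Since $v_0(o)=0$ and $c<1$, we get $v_N(o)\to0$, and then $v_N(z)\to0$ for every $z$. ∎

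**Proposition 5.1(b).** *Without the moment condition, the least fixed points can differ.*

**Proof.** Let $S=\{(\pm1,0,1),(0,\pm1,1)\}$, $S_0=S\cup\{0\}$ and $\mathcal Z=\{\lambda s:\lambda>0,\ s\in S\}$. Call $s_1+s_2$ the label of $s\in S_0$. Two points have label $1$, two have label $-1$, and the origin has label $0$.

Let $k_{\alpha,\beta}(s,s')$ equal $0$ if $s=s'$, $\alpha$ for distinct points with equal labels, and $\beta$ for different labels. For $z=\lambda s$, put $z[t]=s$ if $t<\lambda$ and $z[t]=0$ otherwise. Define

$$K_{\alpha,\beta}(z,z')=\int_0^\infty k_{\alpha,\beta}(z[t],z'[t])\,dt .$$

Then $K_{\alpha,\beta}(\lambda s,\lambda s')=\lambda\,k_{\alpha,\beta}(s,s')$. Moreover $K_{2,2}$ is the $\ell_1$ distance: at $(\lambda s,\lambda's')$, both equal $2|\lambda-\lambda'|$ if $s=s'$ and $2\max(\lambda,\lambda')$ otherwise.

Take $G=K_{0,1}$, a finite pseudometric that ignores actions. In every state the policy draws an action $(t,\sigma)$ with independent components. Here $t$ has density $e^{-t}$ on $(0,\infty)$, and $\sigma$ is uniform among the eight maps $S_0\to\{1,2\}$ that separate distinct points with equal labels. The next state is

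$$z_+=c^{-1}e^{t}\,\big(\pm e_{\sigma(z[t])}+e_3\big)$$

with a fair sign. Given the action, only one coordinate is random, so the transitions are product distributions.

Under $\gamma^\epsilon_\pi$ both states take the same action. Giving their successors the same sign makes $G$ vanish on them. Hence $\mathcal F_\epsilon(0)=G=\mathcal F_\epsilon(G)$, and $d_\epsilon=K_{0,1}$.

Under $\gamma^\epsilon_P$ the successors coincide unless $\sigma(z[t])\ne\sigma(z'[t])$. Given $t$, this event has probability $k_{1,1/2}(z[t],z'[t])$. On this event the signs come from different noise coordinates, so the successors are distinct and their labels agree with probability $1/2$. The scale $c^{-1}e^t$ cancels the discount and the density of $t$, which gives

$$\mathcal F_{\bar\epsilon}(K_{\alpha,\beta})=K_{0,1}+\mu K_{1,1/2}=K_{\mu,\,1+\mu/2},\qquad \mu=\tfrac{\alpha+\beta}{2}.$$

Each iteration replaces $\mu$ by $\frac12+\frac34\mu$, so $\mu\to2$ when we start from $K_{0,0}=0$. Thus $d_{\bar\epsilon}=K_{2,2}$, which has the form (2). At the states $(1,0,1)$ and $(0,1,1)$ we have $d_\epsilon=0$ and $d_{\bar\epsilon}=2$. ∎
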